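# When Two Decisions Are Enough: Certifying Elicited Beliefs Without Knowing Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

The probabilities that a language model reports can be checked against its decisions without knowing its utility function. Such checks can refute a report, but passing them has not been known to show that the report is true. We determine when it does. Consider a perturbed utility maximizer facing $n$ states and $T$ decision tasks, each rich enough to distinguish any two beliefs. The auditor knows neither the utilities nor the regularizers, and the agent may misreport in any way. We prove that, for generic regularizers, cyclic monotonicity forces the report to be an affine image of the true belief whenever $(T-1)(n-2)\ge 2$, and that this threshold is sharp. Thus two tasks suffice for four or more states, three suffice for three states, and no number suffices for two states. A passing agent that is truthful in $n$ suitable contexts is truthful in all of them. For softmax agents, four tasks suffice. The guarantee also holds approximately for a linear program run on finite data.

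## 1 Introduction

A clinician who receives a list of diagnostic probabilities from an LLM wants to know whether these are the probabilities behind its recommendations. Accuracy does not settle this, since an agent can be sincerely mistaken. Watching its decisions does not obviously settle it either. A decision reflects beliefs, preferences and noise together, and a false account of the first might be covered by a false account of the other two.

Yamin et al. (2026a) showed that reports have testable consequences even when preferences are unknown. For a perturbed utility maximizer, the belief is a sufficient statistic for choice, and choice probabilities are cyclically monotone in it. They proved that these conditions characterize the reports that can rationalize one task, and cautioned that a sophisticated agent might pass while lying. This leaves open the question that motivates such tests: can they establish that a report is true?

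We show that they can. Elicit the report once, and run the monotonicity test separately on each of several tasks, with unrestricted utilities and regularizers in each. With at least four states, two tasks generically leave no misreport except an affine change of coordinates. No test of this kind can detect such a change, but $n$ verified reports remove it. The result covers discontinuous, randomized and selective misreports, and it needs no outcome labels.

The threshold has a simple explanation. Passing one task makes the report the gradient of a scalar function of that task's choices. Agreement among $T$ such gradients imposes $(T-1)(n-1)$ equations on $T$ unknown functions, and there are more equations than unknowns exactly when $(T-1)(n-2)\ge2$. The count is not a proof, since the system always has the truthful solution and the claimed utilities can be chosen to make it degenerate. We prove that it nonetheless gives the right answer. In particular, the binary states used in much current evaluation are the one case in which adding tasks never helps.

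## 2 Related Work

**Belief identification in economics:** With state-dependent utility, deterministic choices do not separate probabilities from payoffs (Schervish et al., 1990). Remedies include varying the agent's information (Lu, 2019) and adding a proxy variable in which it has no stake (Tsakas, 2025). The closest argument to ours is that of Allen and Rehbeck (2019), who identify perturbed utility models from the symmetry of choice derivatives. We use the same symmetry. Their result relies on observed regressors specific to each alternative, whereas our contexts have no structure and each coordinate of the belief may affect every action.

**Beliefs of LLMs:** We adopt the model and the monotonicity test of Yamin et al. (2026a). Later work infers preferences from elicited beliefs (Yamin et al., 2026b), fits a latent belief about a binary state across prompts (Smolin and Wilder, 2026), and studies identification in a parametric choice model (Helzner, 2026). Andrews (2026) builds label-free evaluations from representation theorems and notes that coherence alone is not enough. Friedl et al. (2026) study obstacles to obtaining honesty through training. To our knowledge, no earlier result shows that consistency tests determine beliefs when utilities and regularizers are both unrestricted.

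**Identifiable representations:** Roeder et al. (2021) prove linear identifiability when the link function is known to be the softmax. Lyu and Fu (2022) allow unknown scalar links. In our terms, their result concerns smooth distortions and at least $n$ two-action tasks. Our mechanism differs: each task by itself determines the belief, so with arbitrary invertible links no number of such tasks would restrict the report. Cyclic monotonicity does the work, and the number of tasks does not grow with $n$.

**Conservation laws:** For two tasks and fixed claimed utilities, our equations are those for an entropy of a hyperbolic system (Friedrichs and Lax, 1971). It is classical that they are overdetermined from dimension three on, and Jenssen and Kogan (2012) count their solutions for a prescribed eigenframe. We need uniqueness over all claimed utilities at once, and for nonsmooth solutions. Counting Taylor coefficients is a standard method for generic statements (see Amari and Armstrong, 2014). Our notion of genericity follows Hunt et al. (1992).

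## 3 Methodology

### 3.1 Decision-Theoretic Framework

There are $n$ states. Put $d=n-1$, and drop one coordinate to view the belief simplex as a subset of $\mathbb R^d$. In context $x$, the agent holds a belief $b(x)$ and gives a report $r(x)$, both in this simplex. The report is an arbitrary function of the context, which may include a random seed. We assume that the beliefs $b(x)$ fill a nonempty connected open set $\Omega$.

Task $t\in\{1,\dots,T\}$ has $k_t+1$ actions. Relative to a base action, their expected utilities form a vector $U_tb+c_t$ with $U_t\in\mathbb R^{k_t\times d}$. Every state-dependent utility can be written this way. We likewise view distributions over actions as points of a simplex in $\mathbb R^{k_t}$.

**Definition 1** (Yamin et al., 2026a). The agent is a *perturbed utility maximizer* if its choice probabilities in task $t$ and context $x$ are $q_t(b(x))$, where
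$$q_t(b)=\arg\max_q\ \{q\cdot(U_tb+c_t)-C_t(q)\}$$
for a strictly convex regularizer $C_t$.

A task is *separating* if $U_t$ has rank $d$. A regularizer is *regular* if it is continuous and strongly convex on the simplex, smooth in the interior, and has a gradient whose norm diverges at the boundary. Adding a small polynomial preserves regularity. We write $H_t(b)=U_t^\top Dq_t(b)$.

**Example 1.** Naming one of $n$ diagnoses, with a reward for being right, is separating. It remains so if deferral is allowed. Almost every task with at least $n$ actions is separating.

**Example 2.** For $\tau>0$ and a full-support default policy $q^0$, the regularizer $\tau\,\mathrm{KL}(q\|q^0)$ is regular and gives softmax choice.

### 3.2 From Consistency to Certification

The auditor observes $r(x)$ and, by repeating queries, the choice probabilities in each context. The auditor does not know $b$, $U_t$, $c_t$ or $C_t$.

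**Definition 2.** The report *passes* task $t$ if there is a *claimed utility* $U_t'\in\mathbb R^{k_t\times d}$ such that every cycle of contexts $x_1,\dots,x_N,x_{N+1}=x_1$ satisfies
$$\sum_{i=1}^N q_t(b(x_i))\cdot U_t'\big(r(x_i)-r(x_{i+1})\big)\ge0,\tag{1}$$
with strict inequality when $N=2$ and the two choice vectors differ.

This is the cyclic monotonicity test, applied context by context. A report passes whenever some perturbed utility maximizer holding it as a belief would make the observed choices (Yamin et al., 2026a, Proposition 2; strictness follows from uniqueness of the maximizer).

Every invertible affine image of $b$ passes, because the claimed utility can undo it. The following is therefore the most that the test can deliver.

**Definition 3.** The tasks *certify beliefs on $\Omega$* if, for every set of contexts whose beliefs fill $\Omega$, every report that passes all tasks satisfies
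$$r(x)=Lb(x)+l\quad\text{for all }x,\qquad U_t'L=\alpha_tU_t\quad\text{for all }t,$$
for some invertible matrix $L$, vector $l$ and scalars $\alpha_t>0$.

## 4 Results

**Two tasks suffice.** Our main theorem holds for all separating utilities, and for almost every small perturbation of any regular regularizers.

**Theorem 1** (Generic certification). *Suppose $(T-1)(n-2)\ge2$. There is an integer $D$, depending only on the numbers of states and actions, with the following property. Fix $\Omega$, separating tasks, and regular regularizers $C_t^0$. For Lebesgue-almost every sufficiently small tuple $(\pi_t)$ of polynomials of degree at most $D$, the tasks with regularizers $C_t=C_t^0+\pi_t$ certify beliefs on $\Omega$.*

Nothing is assumed about the smoothness of the report or the genericity of the claimed utilities. The agent may choose its misreport with full knowledge of the tasks.

**Corollary 1** (Truthfulness). *Suppose the tasks certify beliefs on $\Omega$ and the report passes them.*

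1. *If $r=b$ in $n$ contexts with affinely independent beliefs, then $r=b$ in every context, and each $U_t'$ is a positive multiple of $U_t$.*
2. *If $\Omega$ is the whole open simplex and reports come arbitrarily close to every vertex, then $r=b$ up to a relabeling of the states.*

The first statement holds because $n$ affinely independent points determine an affine map. In the second, the affine map takes the simplex onto itself and so permutes its vertices. In particular, a passing agent cannot be honest on a rich set of checkable cases and dishonest elsewhere.

**Remark 1.** The roles of belief and report can be exchanged. Suppose the reports fill a connected open set and the auditor's fitted model has the property in Definition 3. Then the belief of *any* perturbed utility maximizer with the observed choices is an affine image of the report.

**The threshold is sharp.** The inequality in Theorem 1 fails in three cases.

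**Proposition 1** (Undetectable misreports). *Let the tasks be separating and the regularizers regular. Some non-affine function of the belief is itself the belief of a perturbed utility maximizer with the same choices, in each of these cases:*

1. *$T=1$;*
2. *$n=2$;*
3. *$n=3$, $T=2$, and $H_2H_1^{-1}$ is sufficiently close throughout the simplex to a constant matrix with distinct real eigenvalues.*

The condition in case 3 survives small perturbations of the regularizers. It holds when generic $U_1,U_2$ are scaled down enough. Hence Theorem 1 is false whenever $(T-1)(n-2)\le1$.

**Remark 2.** Some regularizers must be excluded. Suppose each task has $n$ actions and each $C_t$ is quadratic on the choices that occur, so that $q_t(b)=Q_tb+\text{const}$. With $U_t'=Q_t^{-\top}$, any report that is the gradient of a strictly convex function of $b$ passes any number of tasks.

**Softmax agents.** The standard model of LLM choice has no such defect. The next result does not assume that the auditor knows the agent uses a softmax.

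**Theorem 2** (Softmax certification). *Let $n\ge3$, and take four separating tasks with $C_t=\tau_t\mathrm{KL}(\cdot\|q_t^0)$. Suppose the rows of the four matrices $U_t/\tau_t$ are linearly independent over $\mathbb Q$, as holds for almost all utilities. Then, for almost all default policies $(q_t^0)$, the tasks certify beliefs on $\Omega$.*

**Finite data.** Suppose we have finitely many contexts, with beliefs $b_i$, reports $r_i$ and estimated choice probabilities $\hat q_{ti}$. Given a margin $\gamma$ and a tolerance $\delta$, search for matrices $U_t'$ with entries in $[-1,1]$ and numbers $g_{ti}$ such that
$$g_{tj}-g_{ti}\ \ge\ (\hat q_{tj}-\hat q_{ti})\cdot U_t'r_i+\gamma\|\hat q_{tj}-\hat q_{ti}\|^2-\delta\qquad\text{for all }t,i,j.\tag{2}$$
This is a linear feasibility problem.

**Proposition 2** (Certification from finite data). *Suppose the regularizers are regular and the tasks certify beliefs on $\Omega$. For all $\gamma,\varepsilon>0$ and compact $\Omega_1\subset\Omega$, there is $\delta>0$ with the following property. If the $b_i$ are $\delta$-dense in $\Omega$, all estimates are within $\delta$ of $q_t(b_i)$, and (2) is feasible, then some invertible affine map $\Lambda$ satisfies*
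$$\|b_i-\Lambda(r_i)\|\le\varepsilon\quad\text{whenever }b_i\in\Omega_1.$$
*Conversely, for small enough $\gamma$ and any $\delta>0$, truthful reports make (2) feasible once the estimates are sufficiently accurate.*

The errors in $\hat q_{ti}$ may be adversarial. The guarantee therefore also covers agents that deviate slightly from Definition 1 in order to hide a misreport.

## 5 Discussion and Conclusions

Comparing reports with decisions can establish what an agent believes, even when its preferences and its noise are unknown. The practical advice is to evaluate on at least two tasks, with at least four states and at least as many actions as states. The classical confound from state-dependent utility disappears as well, since reweighting the states and renormalizing is not an affine map.

The conclusion concerns the belief that drives choice. An agent that acts on its false report in every task holds that report as its belief under Definition 1. We also rely on the belief being common to the tasks, and on each task's utility and regularizer being common to the contexts. Two questions remain open: whether two tasks suffice for the exact softmax, and how $\delta$ depends on $\varepsilon$ in Proposition 2.

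# Appendix

## A Proofs

### A.1 Preliminaries

Call a set *thin* if it is relatively closed and is a finite union of submanifolds of codimension at least two. Removing a thin set from a connected open set leaves it connected. We use the following standard facts.

- **Semialgebraic sets** (Bochnak et al., 1998, Chapters 2, 3 and 9). They are closed under projection and fiberwise closure. Projection and closure do not increase dimension. If all fibers of a projection have dimension at most $e$, the dimension of the set exceeds that of its image by at most $e$. A null semialgebraic set lies in a proper algebraic set. A proper algebraic set is a smooth hypersurface, possibly empty, outside a thin subset.
- **Transversality** (Guillemin and Pollack, 1974, Chapter 2). If $F(\pi,b)$ is a smooth submersion and $X$ is a submanifold of its target, then for almost every $\pi$ the set $\{b:F(\pi,b)\in X\}$ is empty or a submanifold of the same codimension.

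Let $W_t$ be the convex conjugate of $C_t$. By regularity, $\nabla W_t$ is a diffeomorphism from $\mathbb R^{k_t}$ onto the open simplex, and $q_t(b)=\nabla W_t(U_tb+c_t)$. Put $f_t(b)=W_t(U_tb+c_t)$. For a separating task, $\nabla f_t=U_t^\top q_t$ and $H_t=\nabla^2f_t\succ0$, so $\nabla f_t$ and $q_t$ are injective.

Suppose a report passes with claimed utilities $U'=(U_t')$. For each $b\in\Omega$, choose a context with that belief and let $\phi(b)$ be its report. Define
$$p_t=U_t'^\top q_t,\qquad P_t=(Dp_t)^\top,\qquad \Omega_0=\{b\in\Omega:\text{every }P_t(b)\text{ is invertible}\}.$$

**Lemma 1.**

1. *Each $U_t'$ has rank $d$, each $U_t'\phi$ is injective, and $\Omega_0$ is open and dense in $\Omega$.*
2. *On $\Omega_0$, the map $\phi$ is bounded and measurable, and in the sense of distributions*
$$P_t\,D\phi\ \text{ is symmetric for every }t.\tag{3}$$
3. *Suppose $\phi(b)=Lb+l$ almost everywhere and $U_t'L=\alpha_tU_t$ with all $\alpha_t\ne0$. Then the conclusion of Definition 3 holds.*

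*Proof.* For $b\ne b'$, strictness in (1) gives
$$(p_t(b)-p_t(b'))\cdot(\phi(b)-\phi(b'))>0.\tag{4}$$
So $p_t$ and $U_t'\phi$ are injective. By invariance of domain, $p_t$ maps each ball onto an open set. By Sard's theorem, $\det P_t$ cannot vanish on a whole ball. This proves part 1.

By (1), the pairs $(p_t(b(x)),r(x))$ form a cyclically monotone set. Rockafellar (1970, Theorem 24.8) constructs a proper convex function $G_t$ with $r(x)\in\partial G_t(p_t(b(x)))$ for all $x$. It is a supremum of affine functions whose slopes are reports, so it is Lipschitz on $\mathbb R^d$. Since $p_t$ is a diffeomorphism on $\Omega_0$, we have $\phi=\nabla G_t\circ p_t$ almost everywhere there. Thus $P_t\phi=\nabla(G_t\circ p_t)$ has a symmetric derivative. That derivative is $P_tD\phi+\sum_i\phi_i\nabla^2p_{t,i}$, which proves part 2.

In part 3, $L$ is invertible and $P_t=\alpha_tH_tL^{-1}$, so $\Omega_0=\Omega$. On the open set $p_1(\Omega)$, the gradient of the Lipschitz function $G_1$ agrees almost everywhere with a continuous map. Hence $G_1$ is $C^1$ there, and $r(x)=Lb(x)+l$ for every $x$. Finally, (4) gives $\alpha_t>0$. ∎

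Differentiating (3) up to $m-1$ times gives a linear system
$$\mathsf A(b)\,(D\phi,\dots,D^m\phi)=0$$
with smooth coefficients. Call an element of $\ker\mathsf A(b)$ a *formal solution* of order $m$. Let $\mathcal M^m(b)\subset\mathbb R^{d\times d}$ be the space of their first components. The next lemma passes from formal solutions to nonsmooth ones.

**Lemma 2.** *Let a distribution $\phi$ solve (3) on a ball where $\mathsf A$ has constant rank. Every linear functional that vanishes on $\mathcal M^m(b)$ throughout the ball annihilates $D\phi$. In particular, if $d\ge2$ and $U_t'\mathcal M^m(b)\subset\mathbb RU_t$ throughout the ball, then $U_t'\phi=\alpha_tU_tb+\mathrm{const}$ there, for a scalar $\alpha_t$.*

*Proof.* Regard the functional as a row vector $\ell$ acting on $(D\phi,\dots,D^m\phi)$. It vanishes on $\ker\mathsf A$, so $\ell=\ell\mathsf A^+\mathsf A$. The pseudoinverse $\mathsf A^+$ is smooth by constant rank, so this identity can be applied to distributions.

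In the special case we obtain $D(U_t'\phi)=\lambda U_t$ for a scalar distribution $\lambda$. Equality of mixed partials gives $(\partial_i\lambda)U_te_j=(\partial_j\lambda)U_te_i$. The columns of $U_t$ are independent, so $\lambda$ is constant. ∎

### A.2 Proof of Theorem 1

After discarding tasks, we are in **Case I** ($d\ge3$, $T=2$) or **Case II** ($d=2$, $T=3$). Choose dual linear coordinates for utilities and choice vectors so that
$$U_t=\begin{pmatrix}I\\0\end{pmatrix},\qquad q_t=\begin{pmatrix}\nabla f_t\\ h_t\end{pmatrix},\qquad U_t'=\begin{pmatrix}A_t\\B_t\end{pmatrix}.$$
The lower blocks may be empty. Then $P_t=H_tA_t+(Dh_t)^\top B_t$. Let $\mathcal U$ be the set of tuples $U'$ with every $U'_t$ of rank $d$, and let $N_0=\dim\mathcal U$.

Let $\mathcal J^m$ be the vector space of Taylor coefficients, of orders $1$ through $m$, of tuples of the form $(\nabla f_t,h_t)_t$. We call its elements *jets*, and write $j^m(b)$ for the agent's jet at $b$. The matrix $\mathsf A(b)$ depends polynomially on $(j^m(b),U')$. So formal solutions and the space $\mathcal M^m(j,U')$ are defined for every $j\in\mathcal J^m$.

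Call $(j,U')$ *admissible* if every $P_t$ is invertible and $P_tP_s^{-1}$ has $d$ distinct complex eigenvalues for all $s\ne t$. This depends only on the first-order part of $j$. Put $E=P_2P_1^{-1}$. For a matrix $M$, put $Y_t=A_tM$ and $Z_t=B_tM$, and consider the condition
$$Z_t=0\text{ for all }t,\quad\text{and}\quad
\begin{cases}Y_1^\top\in\operatorname{span}(I,E^{-1}),\ \ Y_2^\top\in\operatorname{span}(I,E)&\text{in Case I},\\ Y_t\in\mathbb RI\text{ for all }t&\text{in Case II}.\end{cases}\tag{5}$$

**Step 1: Counting Taylor coefficients.**

**Lemma 3.** *There are $m$ and a nonzero polynomial $g$ on $\mathcal J^m$ such that, whenever $g(j)\ne0$ and $(j,U')$ is admissible, every $M\in\mathcal M^m(j,U')$ satisfies (5).*

*Proof.* Fix admissible first-order data and a matrix $M$ that violates (5). We bound the number of ways to extend the jet and the formal solution together by one order.

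Let $i\ge2$, and let $\dot q_t=(\nabla\dot f_t,\dot h_t)$ and $\dot\phi$ be the homogeneous Taylor terms of degree $i$. Let $\mathcal Q_i$ be the space of tuples $(\dot q_t)$. Below, $P_t$ denotes its constant value at the base point. The part of (3) of degree $i-1$ prescribes the skew part of
$$P_tD\dot\phi+(D\dot q_t)^\top U_t'M$$
in terms of lower-order data. So the possible extensions form either the empty set or a translate of the space $\mathcal K_i$ of pairs $(\dot q,\dot\phi)$ satisfying
$$P_t\dot\phi=w_t+\nabla a_t\quad\text{for all }t,\qquad w_t:=Y_t^\top\nabla\dot f_t+Z_t^\top\dot h_t,\tag{6}$$
for some homogeneous polynomials $a_t$ of degree $i+1$.

We claim that the projection $\mathcal K_i\to\mathcal Q_i$ has a kernel of dimension at most $d$, and that for $i\ge5$ its image has codimension greater than $d$.

*The kernel.* If $w_1=w_2=0$, then $E\nabla a_1=\nabla a_2$. A complex linear change of variables makes $E$ diagonal, with distinct entries $\lambda_\mu$. Then $(\lambda_\mu-\lambda_\nu)\partial_\mu\partial_\nu a_1=0$, so $a_1$ is a combination of the $d$ pure powers. Thus $\dot\phi$ lies in a space of dimension at most $d$. The same holds for any other pair of tasks.

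For the image, we use the fact that a nonzero homogeneous differential operator of order $e$ with constant coefficients maps the forms of degree $i'+e$ onto those of degree $i'$. Indeed, its adjoint is multiplication by its symbol, which is injective.

*The image in Case I.* By (6), $w_2-Ew_1=E\nabla a_1-\nabla a_2$. The second-order operator $w\mapsto\nabla\wedge E\nabla\wedge w$ annihilates the right side. So every $\dot q$ in the image satisfies
$$\nabla\wedge E\nabla\wedge(w_2-Ew_1)=0.\tag{7}$$
As an operator on the scalar unknowns in $\dot q$, the left side has symbols $\pm\,\xi\wedge E\xi\wedge v(\xi)$. Here $v(\xi)$ is $Y_2^\top\xi$, or $EY_1^\top\xi$, or a column of $Z_2^\top$ or of $EZ_1^\top$.

Suppose such a symbol vanishes identically. In an eigenbasis of $E$, for distinct indices $\mu,\nu,\kappa$,
$$(\lambda_\nu-\lambda_\kappa)\xi_\nu\xi_\kappa v_\mu+(\lambda_\kappa-\lambda_\mu)\xi_\kappa\xi_\mu v_\nu+(\lambda_\mu-\lambda_\nu)\xi_\mu\xi_\nu v_\kappa=0.$$
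Setting $\xi_\mu=0$ shows that $\xi_\mu$ divides $v_\mu$. A constant $v$ is therefore zero. A linear $v$ has $v_\mu=\sigma_\mu\xi_\mu$, and the identity then says that the points $(\lambda_\mu,\sigma_\mu)$ are collinear. Hence $v(\xi)=(\alpha I+\beta E)\xi$.

If all the symbols vanished, (5) would hold. So some scalar component of (7) is a nonzero operator on one of the unknowns. It maps onto the forms of degree $i-2$, a space of dimension greater than $d$ when $i\ge4$.

*The image in Case II.* Choose $t$ such that $Z_t\ne0$ or $Y_t\notin\mathbb RI$. Then $\dot q_t\mapsto\operatorname{curl}w_t$ is a nonzero operator, so it maps onto the $i$-dimensional space of binary forms of degree $i-1$. Consider tuples $\dot q$ that vanish in the other two tasks. For these, $\dot\phi$ lies in a fixed space of dimension at most two, and by (6) so does $\operatorname{curl}w_t$. The image therefore has codimension at least $i-2$, which exceeds $d=2$ for $i\ge5$.

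This proves the claim. It gives $\dim\mathcal K_i\le\dim\mathcal Q_i+d$ for $i=2,3,4$, and $\dim\mathcal K_i\le\dim\mathcal Q_i-1$ for $i\ge5$.

Now consider the semialgebraic set of triples consisting of $j\in\mathcal J^m$, a tuple $U'$ with $(j,U')$ admissible, and a formal solution of order $m$ whose first component violates (5). Adding one order at a time bounds its dimension by
$$\dim\mathcal J^m+N_0+d^2+3d-(m-4).$$
For large $m$ this is less than $\dim\mathcal J^m$. Its projection to $\mathcal J^m$ then lies in the zero set of a nonzero polynomial $g$. ∎

**Step 2: Removing the remaining first-order solutions.** Call $j\in\mathcal J^1$ *good for $U'$* if $(j,U')$ is admissible and the following holds: every $M$ that satisfies (5) and makes all $P_tM$ symmetric has $U_t'M\in\mathbb RU_t$ for all $t$. Let $\mathcal B(U')$ be the closure of the set of jets that are not good for $U'$. These sets form a semialgebraic family.

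**Lemma 4.** *For every $U'\in\mathcal U$, we have $\dim\mathcal B(U')<\dim\mathcal J^1$.*

*Proof.* It suffices to show that almost every jet is good. Where the $H_t$ are invertible, use $H_t$ and $\Gamma_t=H_t^{-1}(Dh_t)^\top$ as coordinates. Then $P_t=H_tR_t$, where $R_t=A_t+\Gamma_tB_t$. Since $U_t'$ has rank $d$, the matrix $R_t$ is invertible for almost every $\Gamma_t$. Fix such $\Gamma_t$ and vary the $H_t$.

The matrix $P_tP_s^{-1}$ is similar to $R_tR_s^{-1}H_s^{-1}H_t$. Every real square matrix is a product of two real symmetric matrices (Bosch, 1986), so this can be made equal to $\operatorname{diag}(1,\dots,d)$. Its discriminant is thus not identically zero, and almost every choice of the $H_t$ is admissible. This settles Case II.

In Case I, put $R=R_2R_1^{-1}$, so that $E=H_2RH_1^{-1}$. Let $M$ satisfy (5) and make each $P_tM$ symmetric. Write
$$Y_1^\top=\alpha_1I+\beta_1E^{-1},\qquad Y_2^\top=\alpha_2I+\beta_2E.$$
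Since $Z_t=0$, we have $Y_t=R_tM$. Hence $Y_2=RY_1$, and each $Y_t^\top H_t$ is symmetric.

If $R$ is scalar, then $Y_2=RY_1$ forces $\beta_1=\beta_2=0$, because $E^{-1},I,E$ are linearly independent for $d\ge3$.

If $R$ is not scalar, then for almost every $H_1,H_2$ neither $RH_1^{-1}$ nor $R^{-1}H_2^{-1}$ is symmetric. So neither
$$EH_2=H_2(RH_1^{-1})H_2\quad\text{nor}\quad E^{-1}H_1=H_1(R^{-1}H_2^{-1})H_1$$
is symmetric, and again $\beta_1=\beta_2=0$. In both cases $U_t'M=\alpha_tU_t$. ∎

**Step 3: Three generic properties.** Put $K=N_0+d+2$ and $D=K(m+2)$. Let $\pi=(\pi_t)$ range over a ball $\Pi$ on which the regularizers remain regular.

The derivative of $W_t$ in the direction $\dot\pi_t$ is $-\dot\pi_t\circ\nabla W_t$. The map $\nabla W_t$ is a diffeomorphism, and polynomials of degree $D$ realize arbitrary Taylor coefficients through order $m+1$ at any $K$ distinct points. Hence, for any distinct $b_1,\dots,b_K$,
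$$\pi\mapsto(j^m(b_1),\dots,j^m(b_K))\quad\text{is a submersion}.\tag{8}$$

Let $X\subset\mathcal J^m$ be a proper algebraic set containing the zeros of $g$, the jets whose first-order part lies in $\mathcal B(U)$, and the jets at which the matrix $\mathsf A$ for $U'=U$ has less than its maximal rank. We claim that almost every $\pi$ has these properties.

- **(G1)** For every $U'\in\mathcal U$, there is a nonempty open subset of $\Omega$ on which $g(j^m(b))\ne0$ and $j^1(b)\notin\mathcal B(U')$.
- **(G2)** Outside a thin set, $\Sigma=\{b\in\Omega:j^m(b)\in X\}$ is a smooth hypersurface, possibly empty.
- **(G3)** For no nonzero $(\alpha,w)\in\mathbb R\times\mathbb R^d$ are the $T$ vectors $H_t(b)(\alpha b+w)$ parallel at all points of a piece of smooth hypersurface in $\Omega$.

For (G1), fix $K$ distinct points of $\Omega$. By Lemma 4, the $K$-tuples of first-order jets that lie in a common $\mathcal B(U')$ form a semialgebraic set of codimension at least $K-N_0>0$. By (8), almost every $\pi$ avoids this set and has $g\ne0$ at all $K$ points. For each $U'$, a neighborhood of one of the points then works.

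Property (G2) follows from (8) and transversality.

For (G3), any piece of hypersurface meets infinitely many lines that pass through rational points and are parallel to one coordinate axis. Also, $\alpha b+w$ vanishes at no more than one point. Fix $K$ distinct parallel lines of this kind. Consider tuples $(\pi,\alpha,w,b_1,\dots,b_K)$ with $b_i\in\Omega$ on the $i$th line and $v_i=\alpha b_i+w\ne0$. By (8), the map from such tuples to the nonzero vectors $(H_t(b_i)v_i)_{t,i}$ is a submersion. The tuples for which these vectors are parallel at each $i$ therefore form a submanifold of codimension $K(T-1)(d-1)\ge2K$. Its dimension is at most $\dim\Pi+d+1-K<\dim\Pi$, so its projection to $\Pi$ is null. A countable union over the choices of lines gives (G3).

**Step 4: The claimed utilities are the true ones.** Fix such a $\pi$ and a passing report. By Lemma 1, $U'\in\mathcal U$. The open set in (G1) lies in $\Omega_0$ and contains a ball on which $\mathsf A$ has constant rank. On that ball, Lemmas 3 and 4 give $U_t'\mathcal M^m(b)\subset\mathbb RU_t$.

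By Lemma 2, $U_t'\phi=\alpha_tU_tb+\text{const}$ almost everywhere on the ball, and $\alpha_t\ne0$ by injectivity. Since $U_t'$ has rank $d$, the map $\phi$ is affine there. Its linear part $L$ satisfies $U_t'L=\alpha_tU_t$ for every $t$, and so is invertible.

It follows that $P_t=\alpha_tH_tL^{-1}$ everywhere. Hence $\Omega_0=\Omega$, and $\psi=L^{-1}\phi$ solves (3) on all of $\Omega$ with $U'=U$, that is, with $P_t=H_t$.

**Step 5: One affine map works everywhere.** By Lemmas 2–4 and the choice of $X$, near each point of $\Omega\setminus\Sigma$ the map $\psi$ agrees almost everywhere with some map $b\mapsto\alpha b+w$.

Take a point of $\Sigma$ outside the thin set in (G2), and let $\nu$ be the normal to $\Sigma$ nearby. The two sides carry maps of this form. Call their difference $v(b)$. The part of $H_tD\psi$ concentrated on $\Sigma$ has density $H_tv\,\nu^\top$. This must be symmetric, so $H_tv$ is parallel to $\nu$ for every $t$. By (G3), the two maps coincide.

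The complement of the thin set is connected and has full measure. So $\psi(b)=\alpha b+w$ almost everywhere in $\Omega$ for a single pair $(\alpha,w)$, and $\alpha\ne0$ by injectivity. Lemma 1(3), applied with linear part $\alpha L$, completes the proof. ∎

### A.3 Proof of Proposition 1

Suppose there are smooth functions $G_t$ on $\mathbb R^d$ and a map $\chi$, not affine on $\Omega$, such that
$$\chi=\nabla G_t\circ\nabla f_t\quad\text{on the simplex, for all }t.\tag{9}$$
Let $b_0$ be the barycenter. For small $\epsilon>0$, put
$$r=\tfrac12\big(b_0+b+\epsilon\chi(b)\big),\qquad C_t'(q)=C_t(q)+\epsilon G_t(U_t^\top q).$$
Then $r$ lies in the simplex, $C_t'$ is regular, and
$$\nabla C_t'(q_t(b))=U_t(2r-b_0)+c_t.$$
The right side is affine in $r$, so it is an expected-utility vector. Thus $r$ is a belief that produces the same choices. It remains to solve (9).

If $T=1$, take any nonzero smooth $G_1$ with compact support in $\nabla f_1(\Omega)$.

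If $n=2$, take any nonzero smooth $\chi$ with compact support in $\Omega$. Let $G_t$ be an antiderivative of $\chi\circ(f_t')^{-1}$, where this function is extended by zero.

In case 3, let $F=\nabla f_2\circ(\nabla f_1)^{-1}$ and $N=DF=H_2H_1^{-1}$, on the image under $\nabla f_1$ of a small convex neighborhood of the simplex. The form $\nabla G_1\cdot dF$ is closed exactly when $(\nabla^2G_1)N$ is symmetric. In coordinates $(z_1,z_2)$ that diagonalize the constant matrix, this reads
$$(N_{22}-N_{11})\,\partial_1\partial_2G_1+N_{12}\,\partial_1^2G_1-N_{21}\,\partial_2^2G_1=0.$$
Shrink the neighborhood slightly and extend the coefficients smoothly to $\mathbb R^2$, keeping them close to their constant values and equal to them outside a compact set. The equation is then strictly hyperbolic with time variable $z_1+z_2$. It has a global smooth solution for all smooth Cauchy data on a line $z_1+z_2=\text{const}$ (Hörmander, 1985, §23.2).

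Choose the line to meet $\nabla f_1(\Omega)$. The resulting maps $\chi=\nabla G_1\circ\nabla f_1$ span an infinite-dimensional space on $\Omega$, so one of them is not affine. The domain is simply connected, so the closed form equals $d(G_2\circ F)$ for a smooth function $G_2$. Cutting off $G_2$ outside the image of the simplex gives (9). ∎

### A.4 Proof of Theorem 2

Absorb $\tau_t$ and $q_t^0$ into $U_t$ and $c_t$. Varying the default policies then amounts to varying the intercepts $c_t$.

Fix a passing report. For an action $a$ of task $t$, let $y_a$ and $z_a$ be the corresponding rows of $U_t$ and $U_t'$, written as columns, with both zero for the base action. Put $s_a=\exp(y_a\cdot b+c_a)$, with $s_a=1$ for the base action, and let $S_t$ be the sum of the weights in task $t$. Then
$$P_t=S_t^{-2}\sum_{a<a'}s_as_{a'}(y_a-y_{a'})(z_a-z_{a'})^\top.\tag{10}$$

We regard $P_t$ as a rational function of free weights. It is unchanged by rescaling the weights of task $t$, so the base weights may be treated as free or as equal to one. By rational independence, distinct monomials in the non-base weights are exponentials in $b$ with distinct exponents. So *no nonzero polynomial in these weights vanishes on an open set of beliefs*. By Lemma 1, $\det P_t$ is not identically zero.

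**Step 1: Any two tasks generically give distinct eigenvalues.** Put $\hat P_t=S_tP_t$, and let $e_1,e_2$ be the standard basis of $\mathbb R^2$. Taking a Schur complement gives
$$\det\left[\sum_{a\in\text{task }2}s_a\binom{e_2}{y_a}\binom{e_2}{z_a}^{\!\top}-\lambda\sum_{a\in\text{task }1}s_a\binom{e_1}{y_a}\binom{e_1}{z_a}^{\!\top}\right]=-\lambda S_1S_2\det(\hat P_2-\lambda\hat P_1).$$
The left side has degree at most one in each $s_a$, so a repeated factor cannot involve $s$. The coefficient of each monomial in $s$ is a multiple of a power of $\lambda$, so the only possible irreducible factor free of $s$ is $\lambda$ itself. Also $\det\hat P_1$ and $\det\hat P_2$ are not identically zero. By Gauss's lemma, $\det(\hat P_2-\lambda\hat P_1)$ is squarefree of degree $d$ over $\mathbb R(s)$. It therefore has $d$ distinct roots for generic weights.

**Step 2: Any three tasks generically leave at most a line of solutions.** Fix generic weights for tasks 1 and 2. Choose invertible complex matrices $R,Q$ such that $R^\top P_1Q=I$ and $R^\top P_2Q$ is diagonal with distinct entries. Write $M=QM'R^{-1}$. Then $P_1M$ and $P_2M$ are both symmetric exactly when $M'$ is diagonal. With $N=R^\top P_3Q$, the third task adds the equations
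$$N_{ij}M'_{jj}=N_{ji}M'_{ii}.$$

The functions $a\mapsto(R^\top y_a)_i$ and $a\mapsto(Q^\top z_a)_j$ on the actions of task 3 are nonconstant, because $U_3$ and $U_3'$ have rank $d$. For any two nonconstant functions on a set, some pair of points is separated by both. By (10), no $N_{ij}$ vanishes identically in the weights of task 3. For generic weights, $M'_{11}$ therefore determines $M'$.

**Step 3: The claimed utilities are the true ones.** Let $\mathcal M(s)$ be the space of matrices $M$ that make all four $P_tM$ symmetric. If it were zero for generic weights, it would be zero on some ball in $\Omega_0$. Lemma 2 with $m=1$ would then make $\phi$ constant almost everywhere on that ball, contradicting injectivity.

So on some open box of weights, $\mathcal M(s)$ is a line, and it equals the solution space of any three of the tasks. It is therefore unchanged when the weights of any one task vary. Hence it is a constant line $\mathbb RL$ on the box, and $P_tL$ is symmetric for all weights.

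By (10), $L^\top(z_a-z_{a'})$ is a scalar multiple of $y_a-y_{a'}$ for every pair of actions in a task. The three multiples on a nondegenerate triangle are equal. The $y_a$ are distinct and not all collinear, so all the multiples in a task are equal. Thus $U_t'L=\alpha_tU_t$. Since $L\ne0$ and $U_t'$ has rank $d$, each $\alpha_t$ is nonzero and $L$ is invertible. As in A.2, $\psi=L^{-1}\phi$ solves (3) on all of $\Omega$ with $U'=U$.

**Step 4: Conclusion.** Apply Step 2 with $U'=U$. For each $t$ there is a nonzero polynomial $g_t$, in the non-base weights of the other three tasks, such that $\mathcal M(s)=\mathbb RI$ wherever $g_t\ne0$. A common factor of $g_1,\dots,g_4$ could involve no variable, so their common zero set has codimension at least two.

The map from beliefs and intercepts to non-base weights is a submersion. So for almost all intercepts, $\mathcal M^1(b)=\mathbb RI$ outside a thin subset of $\Omega$. This choice of intercepts does not depend on the report. Lemma 2 and connectedness give $\psi(b)=\alpha b+w$ almost everywhere, with $\alpha\ne0$ by injectivity. Lemma 1(3) completes the proof. ∎

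### A.5 Proof of Proposition 2

Suppose the first claim fails along a sequence of data sets with $\delta\to0$. By (2), the differences $g_{ti}-g_{tj}$ are uniformly bounded, so after subtracting constants the $g_{ti}$ are too. Pass to a subsequence along which the matrices $U_t'$ converge and the finite sets $\{(b_i,r_i,(g_{ti})_t)\}$ converge in Hausdorff distance to a compact set $\mathcal X$.

The belief coordinates of $\mathcal X$ fill $\overline\Omega$. Any two of its points satisfy (2) with exact choice probabilities and $\delta=0$. Summing around a reversed cycle gives (1), and $\gamma>0$ gives strictness. So the points of $\mathcal X$ with $b\in\Omega$ form a set of contexts with a passing report. By certification, $b=\Lambda(r)$ at all of them, for one invertible affine map $\Lambda$.

By assumption, each data set contains a point with $b_i\in\Omega_1$ and $\|b_i-\Lambda(r_i)\|>\varepsilon$. A limit of such points lies in $\mathcal X$, has $b\in\Omega_1$, and violates $b=\Lambda(r)$. This is a contradiction.

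For the converse, let each $C_t$ be $\sigma$-strongly convex, and choose $\kappa>0$ so that the entries of every $\kappa U_t$ lie in $[-1,1]$. Take
$$U_t'=\kappa U_t,\qquad g_{ti}=\kappa\big[C_t(q_t(b_i))-c_t\cdot q_t(b_i)\big].$$
Since $\nabla C_t(q_t(b))=U_tb+c_t$, strong convexity gives (2) with exact probabilities, $\delta=0$ and any $\gamma\le\kappa\sigma/2$. The right side of (2) is uniformly continuous in the estimates, so any positive $\delta$ absorbs sufficiently small errors. ∎
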